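# Which summaries of an ROC curve can be learned? The exact limit of consistency without smoothness assumptions

Claude

*Autonomous unpublished manuscript*

**Multidimensional informed generalized hypothesis testing (MIGHT) treats the receiver operating characteristic (ROC) curve as a property of a population. It comes with consistency theorems for sensitivity, mutual information, and a test of independence. We determine how far such a list can be extended when patients are independent and identically distributed and no smoothness is assumed. A summary of the population ROC curve has an estimator that is consistent for every distribution if and only if it is continuous along increasing sequences of curves. One estimated curve serves all such summaries at once. For any other summary, its worst-case limiting error is within a factor of two of the best possible. Sensitivity at 100% specificity fails the criterion. In the worst case no estimator beats the constant guess 1/2, even with one uniform variable and a continuous posterior. The same criterion governs functions of the sensitivities of several variable sets and their combinations, at a fixed specificity strictly between 0 and 100%. Whether a second variable set lifts sensitivity above a fixed target can be decided with vanishing error. Whether it lifts sensitivity at all cannot: over distributions with a density, no test is both pointwise asymptotically valid and consistent.**

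ROC curve | universal consistency | hypothesis testing | biomarkers | lower bounds

> **Significance**
>
> Biomarker studies ask how sensitive an assay could be, which of two assays is better, and whether combining them helps. Since the population ROC curve can be estimated consistently, one might expect enough patients to settle all of these questions. We give a simple criterion for when that expectation holds without smoothness assumptions. When the criterion is met, a small adjustment to a held-out ROC curve gives the answer. When it fails, every algorithm keeps erring on some fixed population, however many patients are enrolled.

A screening assay is judged by its sensitivity at a high specificity r%, written S@r. Curtis et al. (1) regard this number as a feature of the population, which a classifier merely estimates. Under conditions given in their SI Appendix, they prove that MIGHT consistently estimates S@r for every r, as well as mutual information and conditional mutual information. They also prove that its test of independence is consistent. They further propose *P*-values for comparing two variable sets and, with CoMIGHT, for adding one set to another. Which of these guarantees could some algorithm provide for every distribution, and what else could be added to the list?

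Parts of the answer are classical. The posterior probability of disease can be estimated consistently for every distribution (2), although estimates of the Bayes error may converge arbitrarily slowly (3). Optimal ROC curves can be estimated consistently from observed likelihood ratios (4). Donoho (5) showed that many nonparametric functionals admit only one-sided confidence bounds and can be estimated from that side. Our estimator borrows this idea.

General criteria also exist. Le Cam and Schwartz (6) characterized estimability through an abstract uniform structure. Their work yields a widely used obstruction, which applies to functionals that are nowhere continuous in total variation (7). It misses S@100, which is a pointwise limit of continuous functionals. Dembo and Peres (8) showed that two hypotheses can be distinguished almost surely if they lie in disjoint countable unions of weakly closed sets, with a converse under integrability conditions on the densities. Devroye and Lugosi (9) settled many particular classes of densities. Conditional independence has no nontrivial test with uniformly controlled size (10) and no consistent finite-precision test (11).

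To our knowledge, these results have not been turned into a description of the estimable summaries of an ROC curve. We give such a description using only the ordering of curves, together with one estimator for all of them. The closest result in spirit is the theorem of Ornstein and Weiss (12) that every finitely observable invariant of ergodic processes is a function of entropy.

## Results

**An Example Demonstrating the Obstacle.** Patients are independent copies of $(X,Y)$, where $X\in\mathbb R^d$, $Y\in\{0,1\}$, and the prevalence $\pi=P(Y=1)$ lies in $(0,1)$. Let $\eta(x)=P(Y=1\mid X=x)$, and let $P_0,P_1$ be the laws of $X$ in controls and cases. The population ROC curve is
$$R(a)=\sup\{P_1\varphi:\ 0\le\varphi\le1,\ P_0\varphi\le a\},$$
and S@r is $R(1-r/100)$. The possible curves are the continuous, concave, nondecreasing maps $R:[0,1]\to[0,1]$ with $R(1)=1$.

Write $R_k\uparrow R$ if $R_1\le R_2\le\cdots$ and $R_k(a)\to R(a)$ for every $a>0$. Curves converge in this way when variables are revealed one after another.

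Consider a marker that is positive in all cases and in a fraction $1/k$ of controls. Its curve is $R_k(a)=\min(1,ka)$, so its S@100 is 0. Yet $R_k\uparrow R\equiv1$, whose S@100 is 1. We will show that the information separating one curve from the next can be hidden in fine details of $X$. A single population with curve $R$ then imitates $R_1,R_2,\dots$ at successively larger sample sizes. This turns out to be the only obstacle to consistency.

A *summary* is any map $T$ from curves to a metric space with metric $\rho$. Its values may be numbers, points of $[0,\infty]$ with its usual topology, or yes/no answers. Define its *jump* by
$$J(T)=\sup_{R_k\uparrow R}\ \limsup_{k}\ \rho\big(T(R_k),T(R)\big).$$
We call $T$ *continuous from below* if $J(T)=0$. This does not require $T$ to be monotone.

A possibly randomized estimator $T_n$ has *limiting error at most $c$* on a class of distributions if
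$$P\{\rho(T_n,T(R))>c+\varepsilon\}\to0$$
for each $\varepsilon>0$ and each fixed $P$ in the class. Consistency is the case $c=0$. No uniformity in $P$ is required.

**How the Shifted Curve Works.** First, train a score $g_n$ with values in $[0,1]$ on half of the patients, and put $\Delta_n=\int|g_n-\eta|\,dP_X$. We require $\Delta_n\to0$ in probability. Nearest-neighbor scores achieve this for every distribution (2), and our statements about all distributions refer to that choice. A MIGHT forest may be used wherever its posterior is consistent.

Second, on the other half, compute the false and true positive rates $\hat a(t),\hat b(t)$ of each rule $\{g_n>t\}$. Third, with $\varepsilon_n=1/\lceil n^{1/4}\rceil$, form the shifted points
$$\big(\hat a(t)+\varepsilon_n,\ \hat b(t)-\varepsilon_n\big),$$
and discard those whose first coordinate exceeds 1.

The *shifted curve* $\hat R_n$ is the smallest ROC curve lying on or above the remaining points. Equivalently, it is the upper boundary of their convex hull with $(0,0)$ and $(1,1)$. If a class is absent, use the diagonal. The vertices are rational, so $T(\hat R_n)$ is measurable for every $T$.

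**Lemma 1.** *With probability tending to one, every retained point $(x,y)$ satisfies $y<R(x)$, and for all $a\in(0,1]$,*
$$0\le R(a)-\hat R_n(a)\le\Big(1+\frac1a\Big)\Big(\frac{\Delta_n}{\min(\pi,1-\pi)}+2\varepsilon_n\Big).\tag{1}$$

The shift matters. Without it, the estimated Kullback–Leibler divergence is infinite whenever a case outscores all controls, which happens on pure noise as well.

**Theoretical Guarantees and Limits for One Variable Set.** Fix any prevalence. Let $\mathcal U$ be the class of distributions with that prevalence in which $X$ is uniform on $[0,1]$.

**Theorem 1.** *Let $T$ be any summary.*

*(i) The estimator $T(\hat R_n)$ has limiting error at most $J(T)$ on the class of all distributions.*

*(ii) If any estimator has limiting error at most $c$ on $\mathcal U$, then $c\ge J(T)/2$.*

*Hence $T$ can be estimated consistently for all distributions if and only if it is continuous from below. Each of the values $J(T)/2$ and $J(T)$ is the optimal limiting error for some summary with $J(T)=1$.*

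Table 1 lists some consequences.

**Table 1. Consistent estimation over all distributions.** Here $0<r<100$ and $1-r/100<s<1$.

| Possible | Impossible |
|---|---|
| S@r, and the area under the curve | S@100 |
| Whether S@r $>s$ | Whether S@r $\ge s$ |
| Every $f$-divergence, with $\infty$ allowed | Whether the Kullback–Leibler divergence is finite |
| Whether there is any signal | Whether cases and controls are perfectly separable |

For the left column, note that $\sigma_R(\lambda)=\sup_{a>0}\{R(a)-\lambda a\}$ is nondecreasing in $R$ and continuous from below. An $f$-divergence equals $\int_{(0,\infty)}\{\sigma_R(\lambda)-(1-\lambda)_+\}\,f''(d\lambda)$ (13), so monotone convergence applies. The other entries are immediate.

For "S@r $\ge s$," take a curve with S@r $=s$ and mix it with the diagonal, giving the diagonal weight $1/k$. The other entries on the right follow from the opening example.

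One might hope to escape Theorem 1 by measuring signal in a way that does not go through the ROC curve. This is impossible if the measure is to be independent of how the variable is coded. A *recoding* is a map of $[0,1]$ that preserves Lebesgue measure and is one-to-one off a null set.

**Theorem 2.** *Let $\Psi$ be a map from $\mathcal U$ to a metric space that is unchanged by recodings of $X$. Then $\Psi$ has a consistent estimator on $\mathcal U$ if and only if it is a summary of the ROC curve that is continuous from below.*

**Evaluating More Than One Variable Set.** Let $K_u(a)=\min(1,u+a)$ for $0\le u\le1$. These curves run from the diagonal to the perfect curve. A *performance index* is a nonconstant real summary $I$ that is nondecreasing in the curve, continuous from below, and such that $I(K_u)$ is continuous in $u$. Examples are S@r for $0<r<100$, the area under the curve, and mutual information at a fixed prevalence.

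Given variable sets $X_1,\dots,X_m$, let $s_A$ be the index of the combination $(X_j)_{j\in A}$, for each nonempty $A\subseteq\{1,\dots,m\}$. These numbers form a *table*, meaning an array with
$$I(K_0)\le s_A\le s_B\le I(K_1)\qquad\text{whenever }A\subseteq B.$$
For a function $T$ of tables, define $J(T)$ and continuity from below using entrywise increasing sequences of tables.

Estimate the table by $\hat s_B=\max_{A\subseteq B}I(\hat R_{n,A})$, where $\hat R_{n,A}$ is the shifted curve for combination $A$. Let $\mathcal D$ be the class of distributions with the fixed prevalence in which $(X_1,\dots,X_m)$ has a density on $[0,1]^m$.

**Theorem 3.** *For every $m$, every performance index, and every function $T$ from tables to a metric space, $T(\hat s)$ has limiting error at most $J(T)$ on the class of all distributions. No estimator has limiting error below $J(T)/2$ on $\mathcal D$.*

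**Application to Hypothesis Tests.** For a sequence of tests, put
$$\alpha^*=\sup_{P\text{ null}}\ \limsup_nP(\text{reject}),\qquad \beta^*=\inf_{P\text{ alternative}}\ \liminf_nP(\text{reject}).$$
The limits are taken at each fixed population. Pointwise asymptotic validity at level $\alpha<1$ means $\alpha^*\le\alpha$, and consistency means $\beta^*=1$.

**Theorem 4.** *Let the null hypothesis be a nonempty proper subset $H$ of the curves, or of the tables, and let the alternative be its complement. If the indicator of $H$ is continuous from below, some test has $\alpha^*=0$ and $\beta^*=1$ over all distributions. Otherwise every test has $\beta^*\le\alpha^*$, already on $\mathcal U$ for curves and on $\mathcal D$ for tables.*

Take $m=2$ and any margin $0\le\delta<I(K_1)-I(K_0)$. Consider the null hypotheses
$$s_{\{1,2\}}\le s_{\{1\}}+\delta\qquad\text{and}\qquad s_{\{2\}}\le s_{\{1\}}+\delta.$$
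With $\delta=0$, they say that the second set adds nothing and that the second set is no better. These are the two comparisons made in ref. 1.

Hold $s_{\{2\}}=s_{\{1,2\}}=I(K_1)$ and let $s_{\{1\}}$ increase strictly to $I(K_1)-\delta$. Every table in this sequence violates both nulls, while its limit satisfies both. Therefore neither hypothesis has a pointwise asymptotically valid and consistent test on $\mathcal D$.

In contrast, each indicator $\mathbf 1\{s_A>s\}$ is continuous from below. The statement
$$s_{\{1\}}\le s<s_{\{1,2\}}$$
can therefore be decided with both error probabilities tending to zero, including at the boundary. It says that adding the second set carries the assay past a prespecified target $s$.

**Sensitivity at 100% Specificity for Regular Posteriors.** The lower bounds above allow irregular posteriors. For S@100, continuity of the posterior does not help, whereas any Hölder condition does.

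**Theorem 5.** *Let $X$ be uniform on $[0,1]$, with unrestricted prevalence in $(0,1)$.*

*(i) One estimator of S@100 is consistent for every Hölder continuous $\eta$, without knowledge of the exponent or constant.*

*(ii) No estimator of S@100 has limiting error below $1/2$ on the class of continuous $\eta$.*

## Discussion

These results locate the boundary of the program in ref. 1. Sensitivity below 100% specificity, information measures, and the test of independence need no smoothness. They belong to a larger family that one shifted curve handles simultaneously. The endpoint $r=100$ and the tests comparing variable sets require assumptions, whichever algorithm is used. This does not contradict the theorems of Curtis et al., which are stated under their own conditions. We have not examined those conditions.

The wording of a study question therefore matters. "Does adding fragment lengths take S@98 from at most 75% to above 75%?" can be settled asymptotically for every population. "Does adding fragment lengths raise S@98?" cannot, and asking for a gain of more than five points does not help. One can still distinguish no gain from a gain of at least five points, if no claim is made about the values in between.

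Our results have three limitations. The positive statements about all distributions give no sample size at which an answer becomes reliable. The counterexamples depend on the estimator and have structure at arbitrarily fine scales, so they limit theorems rather than describe cell-free DNA. Finally, Theorem 3 uses one index for each combination, and we have not characterized summaries of the entire curves of overlapping combinations.

## Materials and Methods

We will use one standard fact. If $R_k$ is the curve of $(V_1,\dots,V_k)$ and $R$ is the curve of the whole sequence, then $R_k\uparrow R$. Indeed, martingale convergence approximates any rule with $P_0\varphi\le a'<a$, in $L^1(P_0+P_1)$, by rules using finitely many coordinates. Thus $\lim_kR_k(a)\ge R(a')$, and we let $a'$ increase to $a$.

**Proof of Lemma 1.** Condition on the trained score and the held-out labels. With probability tending to one, both held-out classes have size of order $n$. The empirical distribution function of $N$ observations has uniform error above $x$ with probability at most $2e^{-2Nx^2}$ (14). So, with probability tending to one, all $\hat a(t),\hat b(t)$ are within $\varepsilon_n/2$ of the true rates $a(t),b(t)$. Work on this event.

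A retained point $(x,y)$ has $x>a(t)$ and $y<b(t)\le R(x)$. In particular, $\hat R_n\le R$.

Fix $0<a<1$, and let $\lambda\in[0,1/a]$ be the slope of a supporting line to $\hat R_n$ at $a$. Every shifted point satisfies
$$y-\lambda x\le\hat R_n(a)-\lambda a.$$
This includes the discarded points, because $(1,1)$ dominates them.

Put $c_\lambda=1/\pi+\lambda/(1-\pi)$ and $t=\lambda\pi/(1-\pi+\lambda\pi)$. For every rule $\varphi$,
$$P_1\varphi-\lambda P_0\varphi=c_\lambda E[\varphi(X)(\eta(X)-t)].\tag{2}$$
This is maximized by $\{\eta>t\}$, and the maximum is at least $R(a)-\lambda a$. Wherever $\{\eta>t\}$ and $\{g_n>t\}$ disagree, $|\eta-t|\le|g_n-\eta|$. Hence
$$b(t)-\lambda a(t)\ge R(a)-\lambda a-c_\lambda\Delta_n.$$
Passing to the shifted point loses at most $2(1+\lambda)\varepsilon_n$. This proves Eq. 1, which is trivial at $a=1$. ∎

**Upper Bounds in Theorems 1 and 3.** By Lemma 1, every subsequence of sample sizes has a further subsequence along which, almost surely, $\Delta_n\to0$ and the conclusions of the lemma eventually hold. Fix such an outcome and work along this subsequence.

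For each large $n$, the curve $\hat R_n$ is generated by finitely many points with $x>0$ and $y<R(x)$. By Eq. 1, all sufficiently late curves $\hat R_{n'}$ lie above these points. By minimality, $\hat R_{n'}\ge\hat R_n$. Thus any infinite set of our indices contains a sequence along which $\hat R_n\uparrow R$. The definition of $J$ gives
$$\limsup_n\rho(T(\hat R_n),T(R))\le J(T).$$
Since the original subsequence was arbitrary, Theorem 1(i) follows.

For tables, carry out the same extraction simultaneously for the finitely many combinations. Then $I(\hat R_{n,A})\uparrow s_A$ for each $A$. The estimated tables therefore increase to the true table, and the same conclusion holds. ∎

**Hiding Information at Successive Scales.** The lower bounds combine two familiar devices: random fine structure that a finite sample cannot detect (3, 10), and diagonalization against a given estimator (9, 12). We use random masks because they preserve the ROC curves of all combinations exactly.

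Identify $[0,1]$, up to a countable set, with the infinite binary strings. Identify a countable list of strings with a single string by a fixed interleaving. Call a string *fair* if its bits are independent fair coin flips.

Let $Y$ be a label and let $W_{kj}$, for $k\ge1$ and $1\le j\le m$, be random strings. Assume that their joint law is absolutely continuous with respect to that of independent fair strings. Let $U_{kj}$ be fair strings, independent of each other and of everything else. Define two kinds of distribution:

- $Q_\infty$ is the law of $(X_1,\dots,X_m,Y)$ with $X_j=(U_{kj},W_{kj})_{k\ge1}$.
- $Q_k$ is the same law, except that all $W_{lj}$ with $l>k$ are replaced by independent fair strings.

A *copy* of a distribution is obtained by recoding each $X_j$ separately. Copying preserves the curve of every combination, as well as membership in $\mathcal U$ or $\mathcal D$.

**Lemma 2.** *Let $f_{k,n}$ be $[0,1]$-valued statistics of $n$ patients. Suppose that $\liminf_nE_Pf_{k,n}\ge\beta$ for every $k$ and every copy $P$ of $Q_k$. Then there are $n_1<n_2<\cdots$ and a random copy $Q_\infty^h$ of $Q_\infty$ such that*
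$$\liminf_kE_hE_{Q_\infty^h}f_{k,n_k}\ge\beta.$$

*Proof.* For lengths $\ell_k$ chosen below, let $h_{kj}$ assign an independent fair string to each word of length $\ell_k$. Replace $W_{kj}$ by
$$W_{kj}\oplus h_{kj}(\text{first }\ell_k\text{ bits of }U_{kj}),$$
where $\oplus$ is bitwise addition modulo 2. The same $h$ is used for all patients. For fixed $h$, this map is a recoding of each $X_j$. Denote the images of $Q_k$ and $Q_\infty$ by $Q_k^h$ and $Q_\infty^h$. Masking an independent fair string leaves it independent and fair, so $Q_k^h$ depends only on the first $k$ stages of masks.

Set $\ell_1=1$ and $n_0=0$. Given $\ell_1,\dots,\ell_k$, Fatou's lemma provides $n_k>n_{k-1}$ with
$$E_hE_{Q_k^h}f_{k,n_k}\ge\beta-1/k.$$
Then choose $\ell_{k+1}$ so that $mn_k^2\,2^{-\ell_{k+1}}\le2^{-k-1}$.

Say that a *collision* occurs among $n_k$ patients if two of them share the first $\ell_l$ bits of $U_{lj}$ for some $l>k$ and some $j$. Its probability is at most
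$$\sum_{l>k}mn_k^2\,2^{-\ell_l}\le\sum_{l>k}2^{-l}=2^{-k}.$$
Condition on all the patients' $U$-strings, and suppose that there is no collision. The masks used at stages $l>k$ are then independent fair strings, independent of the labels, the signals, and the earlier masks. So are the masked signals at those stages.

After averaging over $h$, the laws of the sample under $Q_\infty^h$ and $Q_k^h$ are therefore within $2^{-k}$ in total variation. Hence $E_hE_{Q_\infty^h}f_{k,n_k}\ge\beta-1/k-2^{-k}$. ∎

Suppose now that a target equals $t_k$ on all copies of $Q_k$ and $t$ on all copies of $Q_\infty$. If an estimator $T_n$ has limiting error at most $c$ on these copies, then
$$\limsup_k\rho(t_k,t)\le2c.\tag{3}$$
To see this, apply Lemma 2 with $\beta=1$ to the indicators of $\{\rho(T_n,t_k)\le c+\varepsilon\}$. Under $Q_\infty^h$, averaged over $h$, these events have probability tending to one along $n_k$. By dominated convergence, so do the events $\{\rho(T_{n_k},t)\le c+\varepsilon\}$. The two events eventually intersect, which gives $\rho(t_k,t)\le2c+2\varepsilon$.

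**Lower Bound in Theorem 1.** Let $R_k\uparrow R$. Realize $R_k$ by a variable $V_k$ that is uniform on $[0,1]$ in controls and has distribution function $R_k$ in cases.

Blackwell's theorem (15) states that if one pair of distributions has an ROC curve at least as high as another's, a single Markov kernel carries the first pair to the second. Thus $V_k$ can be generated from $V_{k+1}$ without using $Y$. These kernels define consistent finite-dimensional laws. Kolmogorov's theorem gives a sequence $(Y,V_1,V_2,\dots)$ with the prescribed prevalence, in which $(V_1,\dots,V_k)$ has curve $R_k$.

Next apply the distributional transform (16). Let $F_k$ be the conditional distribution function of $V_k$ given $V_1,\dots,V_{k-1}$, and set
$$W_k=F_k(V_k-)+\xi_k\{F_k(V_k)-F_k(V_k-)\},$$
where the $\xi_k$ are fresh independent uniform variables. The $W_k$ are independent and uniform. The vector $(W_1,\dots,W_k)$ determines $(V_1,\dots,V_k)$ almost surely, and it is a function of that vector and independent noise. It therefore has curve $R_k$, and the whole sequence has curve $R$.

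Use these signals with $m=1$. All copies of $Q_k$ and $Q_\infty$ lie in $\mathcal U$ and have curves $R_k$ and $R$, respectively. Eq. 3 gives $\limsup_k\rho(T(R_k),T(R))\le2c$, proving (ii).

The value $J(T)/2$ is attained for S@100 by the constant estimator $1/2$. For the other extreme, we adapt the rational-versus-irrational problem of ref. 17. For $\theta\in[0.1,0.4]$, let $R^\theta$ be the polygon through $(0,0)$, $(\theta,\theta+1/2)$, and $(1,1)$. No two of these curves are comparable. Put $T(R^\theta)=1$ for rational $\theta$, $T(R^\theta)=-1$ for irrational $\theta$, and $T=0$ on all other curves. Then $J(T)=1$.

Realize $R^\theta$ in $\mathcal U$ by a decreasing two-step posterior. The resulting laws $P^\theta$ are continuous in total variation. With limiting error below 1, the continuous functions $\theta\mapsto P^\theta(T_n>0)$ would converge pointwise to the indicator of the rationals. Baire's theorem forbids this. ∎

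**Proof of Theorem 2.** Sufficiency follows from Theorem 1. For necessity, suppose that $T_n$ consistently estimates $\Psi$.

Call $P\in\mathcal U$ *diffuse* if the conditional law of $X$ given $\eta(X)$ is almost surely nonatomic. In that case $X\mapsto(\eta,F(X\mid\eta))$ is one-to-one off a null set, where $F$ is the conditional distribution function. Its second coordinate is uniform and independent of the first. By Eq. 2, the curve and prevalence determine $E(\eta-t)_+$ for all $t\in[0,1)$, and hence the law of $\eta$. So diffuse distributions with the same curve are recodings of each other.

It follows that $\Psi=T(R)$ on diffuse distributions, for some summary $T$. The copies used in the preceding lower bound are all diffuse, because of the strings $U_{kj}$, and they realize every curve. That proof therefore shows that $T$ is continuous from below.

Now take any $P\in\mathcal U$. Let $P^{(\ell)}$ be obtained by replacing all digits of $X$ after the $\ell$th with independent fair bits. It is diffuse, and its curves increase with $\ell$ to the curve $R$ of $P$. Thus $\Psi(P^{(\ell)})\to T(R)$. It remains to find a subsequence converging to $\Psi(P)$.

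Set $\ell_1=1$. Given $\ell_k$, there are finitely many recodings of $P^{(\ell_k)}$ that permute the possible values of the first $\ell_k$ digits. Choose $n_k>n_{k-1}$ so that, under each of them, $T_{n_k}$ is within $1/k$ of $\Psi(P^{(\ell_k)})$ with probability at least $1-1/k$. Then choose $\ell_{k+1}>\ell_k$ with $n_k^2\,2^{-(\ell_{k+1}-\ell_k)}\le1/k$.

Recode $P$ by passing digits $\ell_k+1,\dots,\ell_{k+1}$ through a uniformly random permutation of their possible values. Use an independent permutation for each $k$ and each value of the first $\ell_k$ digits.

Among $n_k$ patients, the first $\ell_{k+1}$ digits are all distinct except with probability at most $1/(2k)$. When they are distinct, the recoded digits $\ell_k+1,\dots,\ell_{k+1}$ are drawn without replacement within groups sharing the earlier digits. Their law is within $1/(2k)$ of that of independent fair bits. All later blocks use distinct permutations and are exactly independent and fair.

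The averaged law of the sample is thus within $1/k$ of that under a random recoding of $P^{(\ell_k)}$. So $\rho(T_{n_k},\Psi(P^{(\ell_k)}))\to0$ in probability under the random recoding of $P$. Invariance and dominated convergence also give $T_{n_k}\to\Psi(P)$ in probability. Therefore $\Psi(P)=T(R)$. ∎

**Lower Bound in Theorem 3.** Cover and Van Campenhout (18) showed that any ordering of variable subsets compatible with inclusion can occur. We need to realize a whole increasing sequence of tables, with a density. We do so by giving each subset its own shared secret, as in ref. 19.

Let $s^k\uparrow s$. Put $u_A^0=0$, and let $u_A^k$ be the smallest $u$ with $I(K_u)=s_A^k$. These numbers are nondecreasing in both $k$ and $A$. Their limits $u_A$ satisfy $I(K_{u_A})=s_A$.

Draw $\xi$ uniformly from $[0,1]$, independently of $Y$. For each $k$ and $A$, form a message of $k+1$ bits:

- If $u_A^{k-1}\le\xi<u_A^k$, every bit equals $Y$.
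- Otherwise, the message is uniform among the nonconstant words.

Give each member of $A$ a share of $k+1$ bits, uniformly at random subject to the shares adding to the message modulo 2. Use fresh randomness for each $(k,A)$. Any proper subset of these shares is fair and independent of the message. Let $W_{kj}$ list the stage-$k$ shares of variable set $j$, followed by independent fair bits.

Given $(\xi,Y)$, the array $W$ consists of fair bits conditioned on an event of positive probability. Indeed, each $A$ has at most one constant message, and $\prod_{k\ge1}(1-2^{-k})>0$. Thus $W$ is absolutely continuous, and all copies of $Q_k$ and $Q_\infty$ lie in $\mathcal D$.

Through stage $k$, a combination $B$ reads the messages for $A\subseteq B$ and learns nothing about the others. If $\xi<u_B^k$, it sees a constant message and learns $Y$. Otherwise it sees no constant message, and the law of its observations does not depend on $Y$.

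A variable that reveals $Y$ with probability $u$ and is otherwise uninformative has curve $K_u$. The optimal rules call all revealed cases positive, together with a fraction $v$ of unrevealed patients, which gives the rates $(1-u)v$ and $u+(1-u)v$. So $Q_k$ has table $s^k$, and $Q_\infty$ has table $s$. Eq. 3 completes the proof. ∎

**Proof of Theorem 4.** If the indicator is continuous from below, estimate it using Theorem 1 or 3. Otherwise, after passing to a subsequence, there is an increasing sequence on one side of $H$ whose limit is on the other side. Realize it by $Q_k$ and $Q_\infty$ as above.

If the $Q_k$ are alternatives, apply Lemma 2 to the rejection indicator with $\beta=\beta^*$. Every copy of $Q_\infty$ is null, so the reverse Fatou inequality gives $\beta^*\le\alpha^*$.

If the $Q_k$ are null, apply it to the acceptance indicator with $\beta=1-\alpha^*$. This gives $1-\alpha^*\le1-\beta^*$. ∎

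**Proof of Theorem 5.** For (i), let $g_n$ be the histogram estimate on $\lceil\sqrt n\rceil$ equal cells. If $\eta$ has Hölder exponent $\kappa\in(0,1]$, the bias and variance within cells give $E\Delta_n=O(n^{-\kappa/2}+n^{-1/4})$. Eq. 1 and continuity of $R$ at zero then show that $\hat R_n(1/\log n)\to R(0)$ in probability.

For (ii), write $q=1-\eta$, so that S@100 equals $|\{q=0\}|/\int(1-q)$, where $|\cdot|$ denotes length. Suppose that $T_n$ has limiting error at most $c$. Fix $\varepsilon,\gamma\in(0,1)$. Choose increasing integers $L_k$ with $\sum_k2/L_k\le\gamma$, and put $\delta_k=2^{-k}/L_k$.

We construct random continuous functions $q_k:[0,1]\to(0,1]$. Each has finitely many possible realizations and equals $\delta_k$ on a finite union $F_k$ of closed intervals. Begin with $F_1=[0,1/2]$ and any such $q_1$ with $\int_{1/2}^1(1-q_1)\le\gamma/2$.

Every realization of $q_k$ has S@100 equal to zero. Choose $n_k>n_{k-1}$ so that $P(T_{n_k}\le c+\varepsilon)\ge1-1/k$ for all of them. Obtain $q_{k+1}$ in two steps.

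1. Cut $F_k$ into finitely many cells of length at most $2^{-k}/n_k^2$, and cut each cell into $L_k$ equal parts. Independently in each cell, choose one part uniformly. Set the function to $L_k\delta_k-(L_k-1)\delta_{k+1}$ on that part and to $\delta_{k+1}$ on the others.
2. Remove the jumps by linear interpolation on finitely many intervals inside $F_k$, of total length at most $\min(2^{-k}/n_k,\ |F_k|/L_k)$.

Step 1 preserves the expected value of the function at each point. It therefore leaves the averaged law of up to $n_k$ patients unchanged unless two fall in one cell, which has probability at most $2^{-k}$. Step 2 changes that law by at most another $2^{-k}$ in total variation.

The unchosen parts, less the interpolation intervals, give $F_{k+1}\subseteq F_k$ with $|F_{k+1}|\ge(1-2/L_k)|F_k|$. Also, $\sup|q_{k+1}-q_k|\le2^{-k}$. Thus $q_k$ converges uniformly to a continuous $q$ that vanishes on $\bigcap_kF_k$, a set of length at least $(1-\gamma)/2$. Every realization of $q$ has S@100 at least $(1-\gamma)/(1+\gamma)$.

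The averaged laws of $n_k$ patients under $q$ and $q_k$ differ by at most $\sum_{l\ge k}2^{1-l}$, which tends to zero. So under the random $q$, we have $T_{n_k}\le c+\varepsilon$ with probability tending to one. By dominated convergence, we also have
$$T_{n_k}\ge\frac{1-\gamma}{1+\gamma}-c-\varepsilon$$
with probability tending to one. Comparing the two bounds and letting $\varepsilon,\gamma\to0$ gives $c\ge1/2$. ∎
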